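# Statistically identical groups diverge in selectivity when encounters are local: a sharp threshold for power-law matching networks in up to three dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

When people adjust their selectivity to reach a target matching rate, feedback can turn a small difference between two groups into a large difference in behavior. We ask whether any difference is needed. We place both groups on $\mathbb Z^n$, $n\le 3$, and let two people at distance $r$ meet at a rate of order $K(1+r)^{-n-\alpha}$. All targets are drawn independently from one density, bounded above and away from zero on a compact interval of positive numbers. We prove that the dynamics almost surely have a unique, globally attractive equilibrium, whose behavior as $K\to\infty$ changes at $\alpha=n/2$. If $\alpha<n/2$, the ratio of the two groups' acceptance probabilities at a typical location stays of order one. If $\alpha\ge n/2$, all but a vanishing fraction of locations lie in large territories where one group is more selective than the other by a factor tending to infinity. The threshold depends neither on the adjustment rules nor on the amount of heterogeneity. In the plane it corresponds to inverse-cube decay of encounters.

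## 1 Introduction

In dating, hiring and the search for housing, one side of the market often accepts potential partners far more readily than the other. Gelastopoulos (2026) explains this by feedback. In that model, each agent adjusts an acceptance probability in order to reach a personal target matching rate, and all pairs meet equally often. If encounters are frequent and the total targets of the two groups differ, however slightly, the group with the smaller total becomes much more selective.

This shows that matching amplifies a market-wide imbalance, whether systematic or due to sampling. It leaves open whether matching can create an asymmetry when there is no such imbalance. We therefore study an infinite market in which both groups have the same density and the same distribution of targets. The answer turns out to depend on who meets whom.

The core idea is that a balanced market is unbalanced locally. A region of diameter $L$ has a chance excess of demand of order $L^{n/2}$ on one side, which must be met outside the region. For $\alpha<2$, a moderate change of selectivity in the region redirects about $L^{n-\alpha}$ matches. This suggests that moderate changes suffice only if $\alpha<n/2$.

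This count is only a heuristic, because the network of matches is itself endogenous. A few very accepting agents might carry the excess over long distances and leave everyone else undifferentiated. Our main task is to control this response. We find that long matches can indeed become far more common than long encounters, but that they still fail to prevent differentiation.

Our results can be summarized as follows. For power-law encounters in dimension $n\le3$, and targets as in the abstract, the equilibrium is unique and globally attractive. As encounters become frequent, the groups differentiate if and only if $\alpha\ge n/2$. The logarithm of the ratio of their acceptance probabilities is then typically at least of order $\sqrt{\log K}$ in absolute value, or $\sqrt{\log\log K}$ in the borderline case. In the limit $K\to\infty$, the fraction of matches longer than $r$ is $r^{-\min\{\alpha,n/2\}+o(1)}$.

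### 1.1 Relation to the literature on matching and disordered systems

In stable matching, Ashlagi, Kanoria and Leshno (2017) show that a tiny imbalance has a large effect, and Kanoria, Min and Qian (2020) show that this depends on connectivity. In search theory, Burdett and Wright (1998) obtain multiple equilibria with self-fulfilling selectivity. Our asymmetry requires neither an imbalance nor multiple equilibria.

The count above is the argument of Imry and Ma (1975), made rigorous for spin systems by Aizenman and Wehr (1990). The same exponent is critical for the long-range random field Ising model in one and two dimensions (Ding, Huang & Maia, 2024). The closest mathematical results concern surfaces in a random field. Dario, Harel and Peled (2023) treat uniformly convex nearest-neighbor interactions, and Chalhoub, Dario, Faipeur and Le Ny (2026) treat a long-range chain with quadratic interaction. In those models the stiffness of the interaction is fixed in advance, up to constants. Here it is given by the equilibrium matching rates, which for $\alpha>n/2$ do not even decay with the exponent of the encounter rates.

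Our equilibrium equations are a capped, infinite version of matrix scaling (Sinkhorn, 1967), and so define a random fractional matching. For two Poisson processes, Holroyd, Pemantle, Peres and Schramm (2009) show that invariant matchings have an infinite moment of order $n/2$ if $n\le2$, whereas exponential tails are possible if $n\ge3$. Holroyd, Janson and Wästlund (2022) obtain the tail exponent $1/2$ for concave costs on the line. In our model the exponent $n/2$ appears even in dimension three.

## 2 Main results

### 2.1 Model description

Fix $n\in\{1,2,3\}$. Each site of $\mathbb Z^n$ hosts one male and one female. The male at $x$ and the female at $y$ meet at rate $KJ(x-y)$, where $K\ge1$ is the total encounter rate of an individual and, for some $\alpha>0$,

$$J(x)=J(-x),\qquad \sum_xJ(x)=1,\qquad J(x)\asymp(1+|x|)^{-n-\alpha}.\tag{1}$$

Their target matching rates are $c_x$ and $d_y$. All targets are independent, with a common density $\rho$ that is supported on an interval $[c_-,c_+]\subset(0,\infty)$ and is bounded above and away from zero there. The interval may be arbitrarily short.

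Throughout, $C$ denotes a constant depending only on $n$, $J$ and $\rho$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. We set $(Jb)_x=\sum_yJ(x-y)b_y$.

The acceptance probabilities follow the general rule of Gelastopoulos (2026):

$$\frac{da_x}{dt}=g_x\big(Ka_x(Jb)_x\big),\qquad \frac{db_y}{dt}=h_y\big(Kb_y(Ja)_y\big),\tag{2}$$

where a positive right-hand side is replaced by $0$ when the variable equals $1$. Each $g_x$ is Lipschitz, positive on $[0,c_x)$ and negative on $(c_x,\infty)$, and likewise for $h_y$ and $d_y$. A *trajectory* is a family of locally absolutely continuous $[0,1]$-valued functions satisfying (2) for almost every $t$. The equilibria are the solutions of

$$\hat a_x=\min\Big\{\frac{c_x}{K(J\hat b)_x},1\Big\},\qquad \hat b_y=\min\Big\{\frac{d_y}{K(J\hat a)_y},1\Big\}.\tag{3}$$

### 2.2 Analytical results

In a finite well-mixed market, exact balance can destroy uniqueness. In our setting it does not.

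**Theorem 2.1 (Existence and uniqueness of equilibrium).** *For each $K\ge1$, almost surely, (2) has a unique equilibrium, and every trajectory converges to it coordinatewise. Moreover, for all $x,y$,*

$$K\hat a_x\hat b_x\asymp1,\qquad \frac{\hat a_x}{\hat a_y}+\frac{\hat b_x}{\hat b_y}\lesssim(1+|x-y|)^{n+\alpha}.$$

Up to constants, behavior at a site is therefore described by a single number. At the origin, this is

$$R_K=\log(\hat a_0/\hat b_0).$$

It is positive when the female is the more selective of the two, and its distribution is symmetric. By the ergodic theorem, the probabilities below are also fractions of sites.

**Theorem 2.2 (Threshold for differentiation).** *Let $K\ge16$ and $M\ge1$.*

*(a) If $\alpha<n/2$, then $\mathbb P(|R_K|>M)\le2e^{-M^2/C}$.*

*(b) If $\alpha\ge n/2$, then*

$$\mathbb P(|R_K|\le M)\lesssim\Big(\frac{M^2}{\Lambda_K}\Big)^{1/8},\qquad \Lambda_K=\begin{cases}\log K,&\alpha>n/2,\\ \log\log K,&\alpha=n/2.\end{cases}$$

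*(c) If $\alpha>n/2$, then $\mathbb E[\hat a_0/\hat b_0]\ge K^{\frac{2\alpha-n}{2\alpha+n}-o(1)}$ as $K\to\infty$.*

*In particular, $|R_K|\to\infty$ in probability if and only if $\alpha\ge n/2$.*

In case (a), both groups typically accept with probability of order $K^{-1/2}$, and the mean ratio stays bounded. The exponent in (c) tends to $1$ as $\alpha\to\infty$, which is the exponent of a fully polarized market.

#### 2.2.1 Roles are shared across territories

**Corollary 2.3.** *Let $\alpha\ge n/2$, $M_K\to\infty$ and $M_K=o(\sqrt{\Lambda_K})$. With probability tending to $1/2$,*

$$\hat a_x\ge e^{M_K}\hat b_y\quad\text{whenever }|x|,|y|\le e^{M_K}.$$

*The same holds with the two groups exchanged.*

In such a territory, every member of one group is far more selective than every member of the other, whatever their individual targets.

#### 2.2.2 Distances between partners

Let $\hat\mu_{xy}=KJ(x-y)\hat a_x\hat b_y$ be the equilibrium matching rate of a pair.

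**Theorem 2.4 (Limiting network of matches).** *There is a random array $\mu^\infty$, with row sums $c_x$ and column sums $d_y$, such that $\mathbb E\sum_y|\hat\mu_{0y}-\mu^\infty_{0y}|\to0$ as $K\to\infty$. For $r\ge2$, the tail $\tau(r)=\mathbb E\sum_{|y|>r}\mu^\infty_{0y}$ satisfies*

$$\begin{aligned}&\tau(r)\asymp r^{-\alpha}&&\text{if }\alpha<n/2,\\ &r^{-n/2}\lesssim\tau(r)\lesssim r^{-n/2}(\log r)^2&&\text{if }\alpha=n/2,\\ &r^{-n/2}(\log r)^{-n-1}\lesssim\tau(r)\lesssim r^{-n/2}&&\text{if }\alpha>n/2.\end{aligned}$$

## 3 Proofs of mathematical results

After proving uniqueness, we smooth the cap at $1$ so that the equilibrium can be differentiated with respect to the targets. The central step is Proposition 3.4, which limits the number of long matches. Proposition 3.5 then shows that a network with so few long matches must differentiate.

### 3.1 Preliminaries

We write $x$ for the male at $x$, $y'$ for the female at $y$, and $v,w$ for arbitrary agents. A field is *covariant* if it is a measurable function of the targets that commutes with translations. A covariant array $f$ satisfies

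$$\mathbb E\sum_yf(0,y)=\mathbb E\sum_xf(x,0)\tag{4}$$

whenever it is non-negative or $\mathbb E\sum_y|f(0,y)|<\infty$. "By symmetry" refers to exchanging $c$ and $d$, which preserves the law of the targets.

A *plan* is a covariant array $\mu_{xy}\ge0$ with $\mathbb E\sum_y\mu_{0y}<\infty$. Plans form a complete metric space under the Hellinger distance

$$\mathcal H(\mu,\tilde\mu)^2=\mathbb E\sum_y\big(\sqrt{\mu_{0y}}-\sqrt{\tilde\mu_{0y}}\big)^2,$$

and convergence in $\mathcal H$ implies convergence in the sense of Theorem 2.4. For a function $0\le f\le2$,

$$\mathbb E\sum_yf(y)\mu_{0y}\le2\,\mathbb E\sum_yf(y)\tilde\mu_{0y}+4\mathcal H(\mu,\tilde\mu)^2.\tag{5}$$

Suppose that $\mu_{xy}=J(x-y)a_xb_y$, with $a,b$ covariant and bounded above and away from zero, and that $\tilde\mu$ has the same form. Write $m_x$ and $m_{y'}$ for row and column sums. The inequality $4(\sqrt s-\sqrt t)^2\le(s-t)\log(s/t)$ and (4) give

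$$4\mathcal H(\mu,\tilde\mu)^2\le\mathbb E\Big[(\tilde m_0-m_0)\log\frac{\tilde a_0}{a_0}+(\tilde m_{0'}-m_{0'})\log\frac{\tilde b_0}{b_0}\Big].\tag{6}$$

Now let $Y$ be a function of the targets that is continuous in the product topology and has bounded partial derivatives. A target is a Lipschitz image of a standard Gaussian variable. The Gaussian Poincaré and concentration inequalities (Ledoux, 2001), applied to conditional expectations given finitely many targets, therefore yield:

- $\operatorname{Var}Y\lesssim\mathbb E|\nabla Y|^2$;
- if $|\nabla Y|\lesssim1$, then $\mathbb P(|Y-\mathbb EY|>M)\le2e^{-M^2/C}$.

With $\bar c=\mathbb Ec_0$, integration by parts gives

$$\mathbb E[(c_x-\bar c)Y]=\mathbb E\Big[\sigma(c_x)\frac{\partial Y}{\partial c_x}\Big],\qquad\sigma(t)=\frac1{\rho(t)}\int_t^{c_+}(s-\bar c)\rho(s)\,ds.\tag{7}$$

Here $\sigma(t)\asymp\min\{t-c_-,c_+-t\}$. So any random variable $X\in[0,1]$ satisfies $\mathbb E[\sigma(c_0)X]\ge s(\mathbb EX-Cs)$ for all $s>0$, and hence

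$$\mathbb E[\sigma(c_0)X]\gtrsim(\mathbb EX)^2.\tag{8}$$

Finally, Fourier integrals are over $[-\pi,\pi]^n$. We put $\psi(\theta)=\sum_yJ(y)(1-\cos\theta\cdot y)$. For $\alpha<2$, (1) gives $\psi(\theta)\asymp|\theta|^\alpha$.

### 3.2 Existence, uniqueness and global attractiveness

*Proof of the first assertion of Theorem 2.1.* Write (3) as $\hat a=S(\hat b)$, $\hat b=T(\hat a)$. The maps $S,T$ reverse order, are continuous in the product topology, and have values at least $\min\{c_-/K,1\}$. Thus $(ST)^k(1)$ decreases to a fixed point $a^+$, and $(ST)^k(0)$ increases to a fixed point $a^-\le a^+$. With $b^\pm=T(a^\pm)$, we get two covariant equilibria.

We first trap every trajectory between them, following Gelastopoulos (2026). Let bars denote upper and lower limits in time. By Fatou's lemma, $\liminf_t(Jb(t))_x\ge(J\underline b)_x$. Hence, if $s>S(\underline b)_x$, then for large $t$ the derivative of $a_x$ is below a negative constant whenever $a_x\ge s$. This proves $\overline a\le S(\underline b)$. In the same way,

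$$\underline a\ge S(\overline b),\qquad\overline b\le T(\underline a),\qquad\underline b\ge T(\overline a).$$

So $\overline a\le ST(\overline a)$ and $\underline a\ge ST(\underline a)$. Iteration gives $a^-\le\underline a\le\overline a\le a^+$, and then $b^+\le\underline b\le\overline b\le b^-$. It remains to show that $a^+=a^-$.

The plans $\mu^\pm_{xy}=KJ(x-y)a^\pm_xb^\pm_y$ have row sums $\min\{c_x,K(Jb^\pm)_x\}$ and column sums $\min\{d_y,K(Ja^\pm)_y\}$. Thus $\mu^+$ has the smaller row sums and the larger column sums. By (4), both must agree almost surely with those of $\mu^-$, as in the rural hospitals theorem (Roth, 1986). Now (6) gives $\mu^+=\mu^-$. Since $J>0$, we have $a^+=\lambda a^-$ and $b^-=\lambda b^+$ for a single random number $\lambda\ge1$.

If $\lambda>1$, equality of the row and column sums forces every target to be met. For cubes $Q$ this implies

$$\Big|\sum_{x\in Q}(c_x-d_x)\Big|\le K\sum_{x\in Q,\,y\notin Q}J(x-y)=o(|Q|).$$

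But almost surely there are arbitrarily large cubes on which $c_x-d_x\ge(c_+-c_-)/2$ throughout. So $\lambda=1$. ∎

### 3.3 General properties of a smoothed equilibrium

For $\kappa,p\ge1$, consider the system

$$a_x(Jb)_x+(a_x/\kappa)^p=c_x,\qquad b_y(Ja)_y+(b_y/\kappa)^p=d_y.\tag{9}$$

From now on $a,b$ denote its solution, and $\mu_{xy}=J(x-y)a_xb_y$. The *unmet demands* are $\ell_x=(a_x/\kappa)^p$ and $\ell_{y'}=(b_y/\kappa)^p$. For $p=1$, (9) has the form of the matching model of Dagsvik (2000) and Menzel (2015). Implicit constants never depend on $\kappa$ or $p$.

**Lemma 3.1.** *The system (9) has a unique positive solution. It is covariant, continuous in the targets for the product topology, and smooth in each target. Moreover:*

1. *$\kappa^{-1}\lesssim a_x\lesssim\kappa$, $\ a_x(Jb)_x\asymp1$ and $\ell_x\lesssim a_x/\kappa$, and likewise for females.*
2. *$a_xb_x\asymp1$.*
3. *If $\kappa=\sqrt K$, then $(a,b)/\kappa\to(\hat a,\hat b)$ coordinatewise as $p\to\infty$, almost surely.*

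*Proof.* Let $F(c,B)$ be the positive root of $FB+(F/\kappa)^p=c$. Then $F\le U:=\kappa\max\{1,c_+\}$. One of the two terms is at least $c_-/2$, so $F\gtrsim\min\{\kappa,1/B\}$. Hence the map $(a,b)\mapsto(F(c,Jb),F(d,Ja))$ sends $[0,U]$-valued fields to $[V,U]$-valued fields, with $V\asymp1/\kappa$. For $B\in[V,U]$,

$$\Big|\frac{\partial\log F}{\partial\log B}\Big|=\frac{FB}{FB+p(F/\kappa)^p}$$

is at most some number smaller than $1$, depending on $\kappa$ and $p$. The map is therefore a contraction for the supremum distance between logarithms. Its fixed point is a uniform limit of iterates, which gives covariance and continuity. Smoothness follows from the implicit function theorem in $\ell^\infty$.

The bounds on $F$ give the first two claims in part 1. For the third, $\ell_x\le a_x/\kappa$ if $a_x\le\kappa$, and $\ell_x\le c_+$ always.

For part 2, we have $J(0)a_0b_0\le c_+$. Conversely, $|x-y|\le2\max\{|x|,|y|\}$ implies $J(x-y)\gtrsim\min\{J(x),J(y)\}$. This gives an inequality of the "3G" type familiar in potential theory,

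$$J(x)J(y)\lesssim\big(J(x)+J(y)\big)J(x-y).$$

Multiplying by $a_xb_y$ and summing, we get

$$(Ja)_0(Jb)_0\lesssim\sum_{x,y}\big(J(x)+J(y)\big)\mu_{xy}\le2c_+.$$

By part 1, $a_0b_0\gtrsim1$.

For part 3, $F(c,B)\to\min\{\kappa,c/B\}$ locally uniformly as $p\to\infty$. So every subsequential limit of $(a,b)/\kappa$ solves (3), whose solution is unique. ∎

Since $(Jb)_y\lesssim(1+|x-y|)^{n+\alpha}(Jb)_x$, and similarly for $Ja$, the lemma also proves the remaining assertions of Theorem 2.1.

We next compute the response to a change of targets. Put

$$u_x=\log a_x,\quad u_{y'}=-\log b_y,\quad\xi_x=c_x,\quad\xi_{y'}=-d_y,\quad k_v=p\ell_v.$$

Let $\mathcal L$ be the symmetric operator with quadratic form

$$\langle f,\mathcal Lf\rangle=\sum_{x,y}\mu_{xy}|f_x-f_{y'}|^2+\sum_vk_v|f_v|^2.$$

For fixed $\kappa,p$, the $k_v$ are bounded above and away from zero. The Neumann series thus gives an inverse $G=\mathcal L^{-1}$ that is symmetric and non-negative, with bounded row sums. Differentiating (9) gives $\mathcal L\,du=d\xi$, and clearly $\mathcal L1=k$. Therefore

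$$\frac{\partial u_v}{\partial\xi_w}=G(v,w),\qquad\sum_vk_vG(v,w)=1,\qquad G(v,v)\ge\frac1{c_++k_v}.\tag{10}$$

In particular, $a$ increases and $b$ decreases with $\xi$. An increasing and a decreasing function of independent variables are negatively correlated (Harris, 1960). By symmetry,

$$\mathbb E\mu_{0y}\le(\mathbb Ea_0)^2J(y).\tag{11}$$

The next lemma says that unmet demand fluctuates no more than independent noise does. A similar principle underlies the analysis of two-species annihilation by Bramson and Lebowitz (1991).

**Lemma 3.2.** *Let $\Phi=\mathbb E\ell_0$.*

1. *$\operatorname{Var}\big(\sum_{x\in Q}\ell_x\big)\lesssim|Q|$ for every finite set $Q$, and likewise for females.*
2. *$\Phi\lesssim\kappa^{-n/(n+\alpha)}$.*
3. *$\mathbb E\min\{k_0,1\}\lesssim\sqrt\Phi$.*

*Proof.* 1. The derivative of the sum with respect to $\xi_w$ is $\pi_w=\sum_{x\in Q}k_xG(x,w)$, which lies in $[0,1]$ by (10). By the Poincaré inequality and (4), the variance is at most a constant times

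$$\sum_w\mathbb E\pi_w=|Q|\,\mathbb E\sum_xk_x\big(G(x,0)+G(x,0')\big)\le2|Q|.$$

2. By part 1 and Chebyshev's inequality, there is a cube $Q$ of side $L\asymp\Phi^{-2/n}$ in which, with positive probability, each group has total unmet demand at least $\Phi|Q|/2$. On that event, Lemma 3.1(1) gives

$$c_+|Q|\ge\sum_{x,y\in Q}\mu_{xy}\gtrsim L^{-n-\alpha}\big(\kappa\Phi|Q|\big)^2.$$

Thus $\kappa^2\Phi^2\lesssim\Phi^{-2\alpha/n}$, as required.

3. By (10), $X=\partial\ell_0/\partial c_0=k_0G(0,0)$ lies between $k_0/(c_++k_0)$ and $1$. By (7) and (8), $(\mathbb EX)^2\lesssim\mathbb E[(c_0-\bar c)\ell_0]\lesssim\Phi$. ∎

### 3.4 Absence of differentiation below the threshold

*Proof of Theorem 2.2(a).* By Lemma 3.1(2), $\mu_{yy}\gtrsim1$ and $\mu_{xy}\mu_{yx}\gtrsim J(x-y)^2$. Order each pair of sites so that $\mu_{xy}\gtrsim J(x-y)$. For any real $f\in\ell^2$ on the set of agents,

$$J(x-y)(f_x-f_y)^2\lesssim\mu_{xy}(f_x-f_{y'})^2+J(x-y)\mu_{yy}(f_y-f_{y'})^2.$$

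Summing over pairs gives $\int\psi|\hat f|^2\lesssim\langle f,\mathcal Lf\rangle$, where $\hat f$ is the Fourier transform of $f$ restricted to males.

Fix an agent $v$ and $\lambda>0$, and take $f=\min\{G(v,\cdot),\lambda\}$. Comparing term by term,

$$\langle f,\mathcal Lf\rangle\le\langle f,\mathcal LG(v,\cdot)\rangle=f_v\le\lambda.$$

Let $A$ be a set of $N$ males on which $G(v,\cdot)\ge\lambda$. We have $|\widehat{1_A}|\le N$ and $\int|\widehat{1_A}|^2\asymp N$. Splitting the integral at $|\theta|=N^{-1/n}$ gives $\int|\widehat{1_A}|^2/\psi\lesssim N^{1+\alpha/n}$. By Cauchy–Schwarz,

$$(\lambda N)^2=\langle f,1_A\rangle^2\lesssim\lambda N^{1+\alpha/n}.$$

So the $N$-th largest value of $G(v,\cdot)$ on males is at most $CN^{\alpha/n-1}$. The same holds on females. Since $\alpha<n/2$, it follows that $\sum_wG(v,w)^2\lesssim1$.

By (10), $\log(a_0/b_0)=u_0+u_{0'}$ has a bounded gradient, and by symmetry it has mean zero. Apply Gaussian concentration with $\kappa=\sqrt K$ and let $p\to\infty$. ∎

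### 3.5 The limiting network of matches

For $j\ge0$, let $\mu^j$ be the plan of (9) with $(\kappa,p)=(2^j,1)$, and let $z_j$ be the corresponding value of $\mathbb Ea_0$. Note that $z_0\asymp1$. Put

$$\Delta_j=z_{j+1}-z_j,\qquad\beta=\frac{2n}{n+2\alpha}.$$

For a plan $\nu$, and cubes $Q,Q'$ of side $L$ inside a common cube of side $2L$, define

$$Z_\nu(Q,Q')=\Big(L^{-2n}\sum_{x\in Q,\,y\in Q'}\frac{\nu_{xy}}{J(x-y)}\Big)^{1/2}.$$

**Lemma 3.3.** *For every $j$,* $\ \mathbb E\big(Z_\nu(Q,Q')-z_j\big)^2\lesssim4^jL^{-n}+L^\alpha\mathcal H(\nu,\mu^j)^2$.

*Proof.* The variable $Z_{\mu^j}(Q,Q')$ is the geometric mean of the average of $a$ over $Q$ and the average of $b$ over $Q'$, so it lies between them. For $p=1$ we have $a_x=2^j\ell_x$ and $b_y=2^j\ell_{y'}$. By Lemma 3.2(1), both averages have mean $z_j$ and variance at most $C4^jL^{-n}$. This gives the first term.

On $Q\times Q'$ we have $J\gtrsim L^{-n-\alpha}$. The triangle inequality in $\ell^2(Q\times Q')$ then gives

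$$\mathbb E(Z_\nu-Z_{\mu^j})^2\lesssim L^{-2n}L^{n+\alpha}L^n\,\mathcal H(\nu,\mu^j)^2,$$

which is the second term. ∎

**Proposition 3.4.** *For all $j\ge0$,*

$$4\mathcal H(\mu^j,\mu^{j+1})^2\le2^{-j}\Delta_j\qquad\text{and}\qquad0\le\Delta_j\lesssim2^{(1-\beta)j}.$$

*Proof.* Apply (6) to $\mu=\mu^j$ and $\tilde\mu=\mu^{j+1}$, and let $t=\tilde a_0/a_0$. By (9), $\tilde m_0-m_0=2^{-j}a_0(1-t/2)$. The two terms of (6) have equal means by symmetry. Since $(2-t)\log t\le\log t\le t-1$,

$$4\mathcal H(\mu^j,\mu^{j+1})^2\le2^{-j}\,\mathbb E[a_0(2-t)\log t]\le2^{-j}\,\mathbb E[a_0(t-1)]=2^{-j}\Delta_j.$$

Now apply Lemma 3.3 to $\nu=\mu^{j+1}$, once with index $j$ and once with index $j+1$. For every integer $L\ge1$ we obtain

$$\Delta_j^2\lesssim4^jL^{-n}+L^\alpha2^{-j}\Delta_j,$$

and hence $\Delta_j\lesssim2^jL^{-n/2}+2^{-j}L^\alpha$. Choose $L=\lceil2^{4j/(n+2\alpha)}\rceil$. ∎

It follows that $\mu^j$ converges to a plan $\mu^\infty$, with $\mathcal H(\mu^j,\mu^\infty)^2\lesssim2^{-\beta j}$. By Lemma 3.2(2), $\mu^\infty$ meets all targets. Summing the increments gives

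$$z_j\lesssim\begin{cases}1,&\alpha<n/2,\\ j+1,&\alpha=n/2,\\ 2^{(1-\beta)j},&\alpha>n/2.\end{cases}\tag{12}$$

By (5) and (11), for every $j$ and every function $0\le f\le2$,

$$\mathbb E\sum_yf(y)\mu^\infty_{0y}\lesssim z_j^2\sum_yf(y)J(y)+2^{-\beta j}.\tag{13}$$

The limit does not depend on how the cap is smoothed. Let $\mu$ be the plan for any $p\ge1$ and $\kappa\ge2$, and choose $j$ with $2^j\le\kappa<2^{j+1}$. When (6) is applied to $\mu$ and $\mu^j$, the logarithms are $O(\log\kappa)$ by Lemma 3.1(1). The row and column sums differ by at most the sum of the two unmet demands. Thus

$$\mathcal H(\mu,\mu^\infty)^2\lesssim(\Phi+2^{-j}z_j)\log\kappa+\kappa^{-\beta}.\tag{14}$$

Lemma 3.2(2) bounds both $\Phi$ and $2^{-j}z_j$. With $\delta=n/(2n+2\alpha)$, Lemma 3.2(3) and (14) give

$$\mathbb E\min\{k_0,1\}+\mathcal H(\mu,\mu^\infty)^2\lesssim\kappa^{-\delta}.\tag{15}$$

*Proof of Theorem 2.4, except the lower bound for $\alpha>n/2$.* Take $\kappa=\sqrt K$ and let $p\to\infty$. Then $\mu\to\hat\mu$ in $\mathcal H$, by Lemma 3.1 and dominated convergence. So (15) gives the convergence of $\hat\mu$ to $\mu^\infty$.

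For the upper bounds, use (13) with $f(y)=1_{\{|y|>r\}}$ and $2^{\beta j}\asymp r^{n/2}$. This gives $\tau(r)\lesssim z_j^2r^{-\alpha}+r^{-n/2}$. By (12), $z_j^2$ is at most of order $1$, $(\log r)^2$ and $r^{\alpha-n/2}$ in the three cases.

Finally, $\mu_{0y}+\mu_{y0}\gtrsim J(y)$ by Lemma 3.1(2), and the two terms have equal means by symmetry. Hence $\tau(r)\gtrsim r^{-\alpha}$ for every $\alpha$. ∎

### 3.6 Differentiation above the threshold

Define

$$D(\theta)=\mathbb E\sum_y\mu^\infty_{0y}(1-\cos\theta\cdot y),\qquad I_\kappa=\int\frac{d\theta}{(\kappa^{-\delta}+D(\theta))^2}.$$

The next proof bounds fluctuations from below by the mean response, an idea due to Schwartz and Soffer (1985).

**Proposition 3.5.** *For $\kappa\ge2$, $p\ge1$ and $M\ge1$,* $\ \mathbb P(|u_0|\le M)\lesssim(M^2/I_\kappa)^{1/8}$.

*Proof.* Take a smooth $\varphi$ with $|\varphi|\le2M$, $0\le\varphi'\le1$ and $\varphi'=1$ on $[-M,M]$. Put

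$$\omega_x=\sigma(c_x)\varphi'(u_x),\qquad\omega_{y'}=0,\qquad\gamma(x)=\mathbb E[\omega_0G(0,x)\omega_x].$$

The function $\gamma$ is summable. By (7) and (10),

$$0\le\gamma(x)\lesssim\mathbb E[\varphi'(u_0)G(0,x)\sigma(c_x)]=\mathbb E[(c_x-\bar c)\varphi(u_0)].$$

The variables $c_x-\bar c$ are orthogonal, so Bessel's inequality gives $\sum_x\gamma(x)^2\lesssim M^2$.

We now bound the Fourier transform of $\gamma$ from below. Let $\chi_v=1_{\{k_v\le1\}}$ and $q=\mathbb P(|u_0|\le M,\ \chi_0=1)$. Fix a cube $Q$. For an agent $v$ at a site $x\in Q$, put $W_v=\omega_ve^{i\theta\cdot x}$ and $X_v=\chi_ve^{i\theta\cdot x}$. Let both vanish outside $Q$. Cauchy–Schwarz, first in $\ell^2$ and then in probability, gives

$$\big(\mathbb E\langle W,X\rangle\big)^2\le\mathbb E\langle W,GW\rangle\ \mathbb E\langle X,\mathcal LX\rangle.$$

Divide by $|Q|^2$ and let $Q$ grow. Boundary terms vanish because $\gamma(x)$ and $\mathbb E\mu_{0y}$ are summable. We obtain

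$$\big(\mathbb E[\omega_0\chi_0]\big)^2\le\hat\gamma(\theta)\Big(\mathbb E\sum_y\mu_{0y}\big|\chi_0-\chi_{y'}e^{i\theta\cdot y}\big|^2+2\,\mathbb E[k_0\chi_0]\Big).$$

By (8), the left-hand side is $\gtrsim q^4$. In the sum on the right, the terms with $\chi_0\chi_{y'}=1$ contribute at most $C(D(\theta)+\mathcal H(\mu,\mu^\infty)^2)$, by (5). The others contribute at most $2c_+\mathbb P(k_0>1)$, by (4). So (15) gives

$$\hat\gamma(\theta)\gtrsim\frac{q^4}{\kappa^{-\delta}+D(\theta)}.$$

By Parseval's identity, $q^8I_\kappa\lesssim M^2$. Finally, $\mathbb P(|u_0|\le M)\le q+C\kappa^{-\delta}$. The last term is absorbed because $1\lesssim I_\kappa\lesssim\kappa^{2\delta}$. ∎

By Lemma 3.1(2), $\log(a_0/b_0)=2u_0+O(1)$. Letting $p\to\infty$, we conclude that

$$\mathbb P(|R_K|\le M)\lesssim\big(M^2/I_{\sqrt K}\big)^{1/8}.\tag{16}$$

*Proof of Theorem 2.2(b) for $\alpha>n/2$.* Split the sum defining $D$ at $|y|=r\ge1$. Since $\tau(s)\lesssim s^{-n/2}$ and $n\le3$,

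$$D(\theta)\lesssim|\theta|^2\int_0^rs\,\tau(s)\,ds+\tau(r)\lesssim|\theta|^2r^{2-n/2}+\tau(r).\tag{17}$$

Taking $r=1/|\theta|$ gives $D(\theta)\lesssim|\theta|^{n/2}$ for $|\theta|\le1$. Therefore $I_\kappa\gtrsim\log\kappa$, and (16) applies. ∎

*Proof of the remaining lower bound in Theorem 2.4.* We always have $|u_0|\lesssim\log\kappa$, so Proposition 3.5 implies $I_\kappa\lesssim(\log\kappa)^2$. Let $L=Ar(\log r)^2$ and $\kappa^\delta=L^2$. Restricting the integral $I_\kappa$ to $|\theta|\le1/L$ and using (17), we get

$$L^{-2}r^{2-n/2}+\tau(r)\gtrsim\frac{L^{-n/2}}{\log L}.$$

The first term equals $L^{-n/2}(r/L)^{2-n/2}$, which is at most $L^{-n/2}/(\sqrt A\log r)$. For a large constant $A$ and all large $r$, it can be absorbed into the right-hand side. Thus $\tau(r)\gtrsim r^{-n/2}(\log r)^{-n-1}$. Bounded $r$ are covered by $\tau(r)\gtrsim r^{-\alpha}$. ∎

*Proof of Theorem 2.2(c).* Take $\kappa=\sqrt K$ and any $p$, and let $z=\mathbb Ea_0$. By Lemma 3.1(2), $\mathbb E[a_0/b_0]\gtrsim\mathbb Ea_0^2\ge z^2$. Since $1-\beta=(2\alpha-n)/(2\alpha+n)$, it suffices to prove $z\ge\kappa^{1-\beta-o(1)}$ uniformly in $p$.

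We may assume $z\le\kappa^{1-\beta}$. Then $\Phi\lesssim z/\kappa\le\kappa^{-\beta}$, and (5), (11), (12) and (14) give

$$\tau(r)\lesssim z^2r^{-\alpha}+\kappa^{-\beta}\log\kappa.$$

Choose $r$ with $r^{n/2}=\kappa^\beta(\log\kappa)^{-6}$. By Theorem 2.4, $\tau(r)\gtrsim\kappa^{-\beta}(\log\kappa)^2$. For large $\kappa$, it follows that $z^2\gtrsim r^\alpha\kappa^{-\beta}=\kappa^{2(1-\beta)-o(1)}$. ∎

### 3.7 The borderline case

Let $\alpha=n/2$, so that $\beta=1$ and $0\le\Delta_j\lesssim1$. As we will see, scale $j$ contributes at least a constant times $z_j^{-4}$ to $I_\kappa$. The bound (12) does not make this series diverge, so we need a finer argument.

**Lemma 3.6.** *If $\alpha=n/2$, then $\sum_{j\le N}z_j^{-4}\gtrsim\log N$ for $N\ge2$.*

*Proof.* Put $e_j=2^j\mathcal H(\mu^j,\mu^\infty)^2$ and $s_N=\sum_{j\le N}z_j^{-2}$. By Proposition 3.4, the triangle inequality and Cauchy–Schwarz,

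$$e_j\lesssim\sum_{i\ge j}2^{-(i-j)/2}\Delta_i,\qquad\text{so that}\qquad\sum_{j\le N}e_j\lesssim z_N.\tag{18}$$

Write $Z=Z_{\mu^\infty}$, and let $\Gamma(L)=\mathbb EZ(Q,Q)^2$ for a cube of side $L$. Then $\Gamma(1)\lesssim1$. The array $\mu^\infty_{xy}/J(x-y)$ is a limit of arrays of the form $a_xb_y$. Hence $Z(Q,Q')Z(Q',Q)=Z(Q,Q)Z(Q',Q')$, which implies

$$Z(Q,Q')^2+Z(Q',Q)^2\le Z(Q,Q)^2+Z(Q',Q')^2+\big(Z(Q,Q')-Z(Q',Q)\big)^2.$$

Divide a cube of side $2L$ into $2^n$ cubes of side $L$, and average this inequality over all pairs of them. For every $j$, we get

$$\Gamma(2L)\le\Gamma(L)+2\max_{Q,Q'}\mathbb E\big(Z(Q,Q')-z_j\big)^2.\tag{19}$$

Let $0<\eta\le\min\{1,1/z_0\}$ and $t_j=\eta2^jz_j$. Then $t_0\le1$ and $2\le t_{j+1}/t_j\lesssim1$. Whenever $L^{n/2}\asymp t_j$, Lemma 3.3 gives

$$\mathbb E\big(Z(Q,Q')-z_j\big)^2\lesssim\eta^{-2}z_j^{-2}+\eta z_je_j,\tag{20}$$

with constants independent of $\eta$.

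Assign to each power of two $L\ge1$ the index $j$ with $t_j\le L^{n/2}<t_{j+1}$. Each index is used a bounded number of times. Given $N$ with $t_N\ge1$, let $L_N$ be the first power of two with $L_N^{n/2}\ge t_N$. Summing (19) over the smaller powers of two, and using (18) and (20), gives

$$\Gamma(L_N)\lesssim1+\eta^{-2}s_N+\eta z_N^2.$$

For a cube $Q$ of side $L_N$, we also have $z_N^2\le2\Gamma(L_N)+2\,\mathbb E(Z(Q,Q)-z_N)^2$. One more use of (20) yields

$$z_N^2\le C\big(1+\eta^{-2}s_N+\eta z_N^2\big).$$

Fix $\eta$ with $C\eta\le1/2$. Since $s_N\gtrsim1$, we conclude that $z_N^2\lesssim s_N$, first for large $N$ and then, after enlarging the constant, for all $N$.

The $z_j$ are non-decreasing. Hence $s_N\ge Nz_N^{-2}\gtrsim N/s_N$, so $s_N\gtrsim\sqrt N$. For the same reason $s_j\le2s_{j-1}$, and therefore

$$z_j^{-4}\gtrsim\frac{s_j-s_{j-1}}{s_j}\ge\frac12\log\frac{s_j}{s_{j-1}}.$$

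Summing over $j$ proves the lemma. ∎

*Proof of Theorem 2.2(b) for $\alpha=n/2$.* The shell $2^{-j-1}<|\theta|^{n/2}\le2^{-j}$ has volume of order $4^{-j}$. On this shell, (13) gives

$$D(\theta)\lesssim z_j^2\psi(\theta)+2^{-j}\lesssim z_j^22^{-j}.$$

If $2^j\le\kappa^\delta$, its contribution to $I_\kappa$ is thus $\gtrsim z_j^{-4}$. By Lemma 3.6, $I_{\sqrt K}\gtrsim\log\log K$, and (16) applies. ∎

*Proof of Corollary 2.3.* By Theorem 2.1, $\log(\hat a_x/\hat b_y)=R_K+O(M_K)$ whenever $|x|,|y|\le e^{M_K}$. By Theorem 2.2(b), $|R_K|/M_K\to\infty$ in probability. So one of the two events occurs with probability tending to $1$. They are disjoint, and equally likely by symmetry. ∎

## 4 Discussion

We have shown that feedback in a spatial matching network can produce arbitrarily large differences in selectivity between two groups whose goals have the same distribution. In our model, this happens exactly when encounter rates decay at least as fast as distance to the power $-3n/2$. Any amount of individual variation is enough.

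A large asymmetry observed in one locality is therefore not, by itself, evidence that the groups differ in their goals. The mechanism studied here can be recognized by comparing localities, since it makes each group the more selective one in half of them. Above the threshold it also leaves a trace in the distances between partners, whose limiting tail exponent no longer depends on that of the encounters.

Several limitations should be kept in mind. The market is infinite before $K$ becomes large, agents sit on a lattice, and they respond to expected matching rates. Theorem 2.2(b) gives slowly growing lower bounds on the typical asymmetry, and we have not proved matching upper bounds. As for higher dimensions, $\psi(\theta)\gtrsim|\theta|^{\min\{\alpha,2\}}$ always holds, so the proof in Section 3.4 rules out differentiation whenever $\min\{\alpha,2\}<n/2$. This covers every $\alpha$ if $n\ge5$. We have not treated $n=4$ with $\alpha\ge2$.
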